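# When Is Bounding Regret Cheaper than Finding a Deviation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of a candidate equilibrium is the gain from the best deviation. Can a simulator measure this gain with fewer calls than it takes to find the deviation? We study the question when a strategy is a set of arms, the simulator samples one arm at a time, and both tasks have the same tolerance. For every strategy family, the normalized cost of finding is at most a constant times the 3/2 power of the cost of bounding, and this exponent is sharp. For every matroid, bounding is polynomially cheaper exactly when a noiseless version of the problem has a polynomially sublinear algorithm. We determine both costs, up to logarithmic factors, for every regular matroid and every partition matroid. On these families, bounding meets a lower bound that holds for all families. In contrast, matchings and certain binary matroids admit no polynomial saving. As a consequence, the largest advantage of adaptive sampling in finding a near-best super-arm is the power 4/3.

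## Introduction

Empirical game-theoretic analysis computes approximate equilibria of games whose payoffs are available only by simulation (Wellman 2006). Such an equilibrium should come with a bound on its regret, and simulator calls are expensive. Jecmen et al. (2020) cast this task as a bandit problem with a new objective: place the value of the best super-arm in an interval of width $W$, without identifying that super-arm. They argue that giving up identification saves many samples.

Their comparison is with exact identification among $K$ listed strategies. If identification is also allowed an error of $W$, both tasks cost about $K/W^2$ in the worst case. Large games, however, have exponentially many strategies built from shared parts. A bidder picks an action for each private type, a defender picks several targets, and a network builder picks a forest. We ask whether bounding is really easier than finding in such games, and by how much.

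The *first contribution* is a general answer. Write $B/W^2$ and $F/W^2$ for the numbers of calls needed to bound and to find. We show that $F=O(B^{3/2})$ for every family. We also define an index $\epsilon\in(0,1]$ that measures how well the optimal value can be approximated by reading a few noiseless weights. For every matroid, $B/F$ lies between $\epsilon^4$ and $\epsilon$, up to logarithms.

The *second contribution* is an algorithm that is optimal, up to logarithms, on each regular matroid and each partition matroid. This includes the forests of any graph. It shows that the exponent 3/2 is attained.

The *third contribution* shows that tractable optimization does not imply a saving. We construct binary matroids on which bounding is as hard as finding, up to logarithms, although the greedy algorithm optimizes over them. Table 1 lists some consequences.

| Super-arms | Bounding, $B$ | Finding, $F$ |
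|---|---|---|
| At most one of $K$ arms | $K$ | $K$ |
| At most one of $A$ actions for each of $n$ types | $An^2$ | $An^3$ |
| At most $m$ of $d$ arms | $dm$ | $dm^2$ |
| Forests of the complete graph $K_n$ | $n^3$ | $n^4$ |
| Matchings of $K_n$ | $n^{4-o(1)}$ | $n^4$ |
| The binary matroids of Theorem 7 | $n^4$ | $n^4$ |

Table 1: Worst-case costs, up to logarithmic factors.

## Problem Description

There are $d\ge2$ arms. A pull of arm $i$ returns an independent $N(\mu_i,1)$ sample, where $\mu\in\mathbb R^d$ is unknown. The mean $\mu_i$ is what component $i$ pays a deviating player while the others follow the candidate equilibrium.

The pure strategies, or super-arms, form a known family $\mathcal Z\subseteq\{0,1\}^d$. We identify sets with their indicator vectors. The candidate mixed strategy is a known point $p$ of the convex hull $P$ of $\mathcal Z$. Its regret is
$$R=h(\mu)-\langle p,\mu\rangle,\qquad h(\mu)=\max_{z\in\mathcal Z}\langle z,\mu\rangle .$$
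The problem of Jecmen et al. is the case in which $\mathcal Z$ consists of the unit vectors.

Replacing $(z_i,p_i,\mu_i)$ by $(1-z_i,1-p_i,-\mu_i)$ preserves all deviation gains. We may therefore assume $0\in\mathcal Z$. We also discard arms that belong to no super-arm.

**Problem Statement:** Fix $W\in(0,1]$. A *bounding* algorithm returns an interval of width $W$ containing $R$. A *finding* algorithm returns $z\in\mathcal Z$ with $\langle z,\mu\rangle\ge h(\mu)-W$. Algorithms may be adaptive and randomized, and must succeed with probability $2/3$ for every $\mu$. Let $B/W^2$ and $F/W^2$ be the smallest budgets of pulls that suffice. We count pulls, not computation.

Dividing the width by a constant multiplies the cost of bounding by at most a constant, since $k$ times the mean of $k^2$ pulls is a pull from the instance $k\mu$. Taking the median of $O(\log(1/\delta))$ runs raises the confidence to $1-\delta$.

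**Further Notation:** The symbols $c,C$ denote positive absolute constants, and $L=\log(2d)$. Define
$$\rho=\max_{x\in P}\Big(\sum_i x_i^{1/2}\Big)^2,\qquad \gamma=\max_{x\in P}\Big(\sum_i x_i^{2/3}\Big)^3 .$$
Some $x\in P$ has all coordinates at least $1/d$, so $\rho,\gamma\ge d$. Both maximizers have positive coordinates, because the objectives have infinite slope at zero.

Let $x^*$ attain $\gamma$, and put $w_i=(x_i^*)^{2/3}$ and $\Gamma=\sum_iw_i=\gamma^{1/3}$. First-order optimality gives
$$\sum_i z_iw_i^{-1/2}\le\Gamma\quad\text{for all }z\in\mathcal Z,\qquad\text{and hence } w_i\ge\Gamma^{-2}.\tag{1}$$

We call $\mathcal Z$ a matroid if it is the family of independent sets of one, and write $r$ for the rank function. A *partition* matroid limits the number of arms chosen from each of several disjoint groups. A *binary* matroid is representable over $\mathbb F_2$, and a *regular* matroid over every field. See Oxley (2011) for standard facts.

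## Related Work

**Empirical Games:** Statistical guarantees for simulated games commonly approximate the whole payoff table (Areyan Viqueira et al. 2019; Cousins et al. 2022). Jecmen et al. (2020) isolate the regret of one profile. We keep their objective and their rule that a call samples an arm, and allow arbitrary families of sets.

**Stochastic Bandits:** Combinatorial pure exploration concerns identification (Chen et al. 2014; Katz-Samuels et al. 2020). The rate $dm^2/W^2$ for finding is known for $m$-sets (Zhou, Chen, and Li 2014), and as an upper bound for rank-$m$ matroids (Chen, Gupta, and Li 2016). Theorem 3 gives the rate of each individual matroid. Theorems 1 and 2 use standard change-of-measure and optimal-design arguments (Kaufmann, Cappé, and Garivier 2016; Katz-Samuels et al. 2020).

Osogami, Honda, and Komiyama (2025) estimate the best mean of unstructured arms. In linear contextual bandits, value estimation can be cheaper than learning under assumptions on the contexts (Kong, Brunskill, and Valiant 2020; Lee et al. 2023). Closest to our question, Maiti, Xu, and Jamieson (2026) use Euclidean norm estimation to obtain a polynomial advantage for adaptivity in linear bandits. The example in Theorem 8 follows their idea of evaluating several blocks and then solving one.

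**Multilevel and Sublinear Algorithms:** Our algorithm mixes accuracies as in multilevel Monte Carlo (Giles 2008) and precision sampling (Andoni, Krauthgamer, and Onak 2011). For sums of separate maxima, as in the second row of Table 1, this approach is due to Giles and Goda (2019). Counting components by truncated search comes from Chazelle, Rubinfeld, and Trevisan (2005), who work with exact, bounded weights. Aprile and Fiorini (2022) split a regular matroid at a central node of its decomposition, as we do.

Theorem 4 is related to the comparison of noisy and exact queries by Ben-David and Blais (2020). Theorem 7 combines the linear system of Welch and Berlekamp (1986) with an inclusion–exclusion argument of Even et al. (1992). Dughmi, Kalayci, and Patel (2024) exploit limited independence in linear matroids for a different problem.

## Approaches for Bounding Regret

We begin with a lower bound and with the simple approach of estimating all arms. We then determine when that approach can be beaten and give our algorithm.

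**Lower Bound:** Both tasks must detect a single profitable super-arm.

**Theorem 1.** *For every family and every $p$, we have $B\ge c\rho$ and $F\ge c\rho$.*

*Proof.* Consider an algorithm with budget $N$. Let $n_i$ be its expected number of pulls of arm $i$ at $\mu=0$. We may assume $n_i>0$, by increasing each $n_i$ by an amount that tends to zero.

Put $\sigma(z)=\sum_iz_i/n_i$. If $x$ attains $\rho$, Cauchy–Schwarz gives $\sigma(x)\ge\rho/N$. Hence $\sigma(z)\ge\rho/N$ for some $z\in\mathcal Z$. Set $\nu_i=3Wz_i/(n_i\sigma(z))$, so that $\langle z,\nu\rangle=3W$. The KL divergence from the transcript law at $0$ to that at either of $\pm\nu$ is at most
$$\tfrac12\sum_in_i\nu_i^2\le 9W^2N/(2\rho).$$

The regrets of any $y\in P$ at $\nu$ and at $-\nu$ sum to $h(\nu)+h(-\nu)\ge3W$. Thus $p$ has regret at least $3W/2$ for one sign, whereas its regret at $0$ is zero. Likewise, for one sign, a finding algorithm run at $0$ gives an answer that is wrong for that sign with probability at least $1/2$. In either task the two transcript laws must be at total variation distance at least $1/6$. Pinsker's inequality finishes the proof. □

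The term $\langle p,\mu\rangle$ can be estimated within $W/10$, with probability $0.99$, by pulling arm $i$ a total of $\lceil Cp_i\|p\|_1/W^2\rceil$ times. This costs $O(\rho/W^2)$. By Theorem 1, changing $p$ therefore changes $B$ by at most a constant factor. From now on we take $p=0$.

**Simple Approach:** Fix an allocation of pulls in advance, compute the empirical means $\hat\mu$, and optimize $\langle z,\hat\mu\rangle$.

**Theorem 2.** *Fixed allocations achieve $B,F\le C\min\{\rho\log|\mathcal Z|,\ \gamma L\}$. Moreover $\log|\mathcal Z|\le2\sqrt\rho$. Consequently every family satisfies*
$$F\le CB^{3/2}.$$

*Proof.* Let $x$ attain $\rho$. First-order optimality gives $\sum_iz_i/\sqrt{x_i}\le\sqrt\rho$ for all $z\in\mathcal Z$. Pull arm $i$ a total of $\lceil N\sqrt{x_i/\rho}\rceil$ times. Each $\langle z,\hat\mu\rangle$ then has variance at most $\rho/N$. For $N=C\rho\log|\mathcal Z|/W^2$, a union bound makes all these values accurate to $W/4$ with probability $0.95$.

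Alternatively, pull arm $i$ a total of $\lceil Cw_i\Gamma^2L/W^2\rceil$ times. With probability $0.95$, all arms satisfy $|\hat\mu_i-\mu_i|\le Ww_i^{-1/2}/(4\Gamma)$. By (1), all super-arms are again accurate to $W/4$.

Finally, let $y$ be the mean of a uniformly random super-arm. The binary entropy of $y_i$ is at most $2\sqrt{y_i}$, so subadditivity of entropy gives $\log|\mathcal Z|\le2\sqrt\rho$. Theorem 1 now gives the last claim. □

For finding a deviation in a matroid, the simple approach is nearly optimal.

**Lemma 1.** *Let $\mathcal Z$ be closed under taking subsets, and let $r(G)$ be the largest size of a super-arm contained in $G$. Let $G$ contain each of $a$ given arms independently with probability $\beta\le0.01$. If $E\,r(G)\ge0.99a\beta$, then $F\ge ca^3\beta^2$.*

*Proof.* Put $\lambda=a\beta$. If $\lambda$ is below a large constant, the claim follows from $F\ge cd$. Otherwise let $t=10W/\lambda$, and give mean $t$ to the arms in $G$ and mean $-t$ to all others.

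By the Chebyshev and Markov inequalities, with probability at least $0.9$ we have both $0.9\lambda\le|G|\le1.1\lambda$ and $|G|-r(G)\le0.2\lambda$. A correct output satisfies
$$|z\cap G|-|z\setminus G|\ge r(G)-0.1\lambda.$$
So with probability at least $1/2$, we have $|z\cap G|\ge0.6\lambda$ and $|z|\le2\lambda$. Replace $z$ by the empty set whenever $|z|>2\lambda$. Then $E|z\cap G|\ge0.3\lambda$.

Let $T_i$ count the pulls of arm $i$. By convexity, the KL divergence from the transcript law given $i\notin G$ to that given $i\in G$ is at most $2t^2E[T_i\mid i\notin G]\le4t^2ET_i$. Therefore
$$\Pr[i\in z\mid i\in G]\le2\Pr[i\in z]+t\sqrt{2ET_i}.$$
Multiply by $\beta$ and sum over the $a$ arms. With budget $N$, this gives $0.3\lambda\le0.04\lambda+\beta t\sqrt{2aN}$. Hence $N\ge ca/t^2$. □

**Theorem 3.** *Every matroid satisfies $c\gamma/L^3\le F\le C\gamma L$.*

*Proof.* Coordinates with $x_i^*\le d^{-3}$ contribute at most half of $\Gamma$. Split the others into $O(L)$ dyadic groups. One group $A$, of size $a$, has $x^*\ge\alpha\mathbf 1_A$ and $a\alpha^{2/3}\ge c\Gamma/L$ for some $\alpha$.

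Sample $G\subseteq A$ at rate $\beta=\alpha/100$. Since $\alpha\mathbf 1_A\in P$, we have $\alpha|A\cap\operatorname{span}G|\le r(G)\le|G|$. So $G$ spans at most $a/100$ elements of $A$ in expectation. It follows that
$$E\,r(G)\ge\beta\sum_{i\in A}\Pr[i\notin\operatorname{span}(G\setminus\{i\})]\ge0.99a\beta.$$
Apply Lemma 1 and Theorem 2. □

### When the Simple Approach Can Be Beaten

Consider the following noiseless problem. An algorithm is given $\theta\in\mathbb R^d$. A vector $u$ with $|u_i|\le w_i^{-1/2}$ is hidden, and reading $u_i$ costs $w_i$. The goal is to estimate $h(\theta+u)$. Reading everything costs $\Gamma$. By (1), reading nothing leaves error at most $\Gamma$.

Call $\eta$ *feasible* if, for every $\theta$, some randomized algorithm spends at most $\eta\Gamma$ and, for every $u$, has error at most $\eta\Gamma$ with probability $2/3$. The *index* $\epsilon\le1$ of $\mathcal Z$ is the infimum of the feasible values.

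If all coordinates of $x^*$ equal $m/d$, rescaling gives a simple reading. Perturbations lie in $[-1,1]^d$, and we want error $\eta m$ from $\eta d$ reads.

**Theorem 4.** *Every family satisfies $c\,\epsilon^4\gamma\le B\le C\epsilon\gamma L$. In particular, every matroid satisfies*
$$c\,\epsilon^4/L\le B/F\le C\epsilon L^4 .$$
*Along any sequence of matroids with $d\to\infty$, we have $B/F\le d^{-\Omega(1)}$ if and only if $\epsilon\le d^{-\Omega(1)}$.*

*Proof. Upper bound.* Let $\eta\le1$ be feasible. We first show that $d\le7\eta\gamma$. Take $\theta=0$. If $w_i^{-1/2}>2\eta\Gamma$, the algorithm must distinguish $u=0$ from $u=w_i^{-1/2}e_i$. So at $u=0$ it reads coordinate $i$ with probability at least $1/3$. These arms have total weight at most $3\eta\Gamma$, so by (1) there are at most $3\eta\gamma$ of them. Every other arm has $w_i\ge(2\eta\Gamma)^{-2}$, so there are at most $4\eta^2\gamma$ of those.

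Let $\theta_i$ be the mean of $\lceil C\eta^2w_i\Gamma^2L/W^2\rceil$ pulls. Let $\tilde\mu_i$ be the mean of $\lceil Cw_i\Gamma^2L/W^2\rceil$ further pulls, made only if $\tilde\mu_i$ is requested. With probability $0.95$, for all $i$,
$$|\theta_i-\mu_i|\le\frac{W}{10\eta\Gamma\sqrt{w_i}},\qquad|\tilde\mu_i-\mu_i|\le\frac{W}{10\Gamma\sqrt{w_i}} .$$
Put $s=W/(5\eta\Gamma)$. Then $u=(\tilde\mu-\theta)/s$ is an admissible hidden vector. Run the noiseless algorithm for $\theta/s$ a constant number of times, enforcing its spending limit, and multiply the median by $s$. With probability $0.95$ this estimates $h(\tilde\mu)$ within $W/5$. By (1), $|h(\tilde\mu)-h(\mu)|\le W/10$. The number of pulls is $O(d+\eta\gamma L/W^2)$.

*Lower bound.* Take a bounding algorithm with confidence $0.9$ and budget $N\le CB/W^2$. We simulate it on $\mu=s(\theta+u)$, for a scale $s$ chosen below.

Generate the samples of each arm in blocks of sizes $1,2,4,\dots$, opening a block when its first sample is needed. The density of a block is log-concave in $u_i$. It therefore dominates the minimum of the two densities at $u_i=\pm w_i^{-1/2}$. For a block of size $2^j$, this minimum has mass $1-\delta$, where $\delta\le s\,2^{j/2}w_i^{-1/2}$. With probability $1-\delta$, draw the block from the normalized minimum, which does not depend on $u_i$. Otherwise read $u_i$ and draw from the remaining density. This simulation is exact.

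If arm $i$ is pulled $T_i$ times, only blocks with $2^j\le T_i$ are opened. The expected spending is thus at most
$$4s\,E\sum_i\sqrt{w_iT_i}\le4s\sqrt{\Gamma N}.$$
Abort before spending more than ten times this amount. With probability $0.8$, we estimate $h(\theta+u)$ within $W/s$. Choosing $s^2=W/\sqrt{\Gamma N}$ gives $\epsilon\Gamma\le40(W^2N\Gamma)^{1/4}$, that is, $B\ge c\epsilon^4\gamma$.

The statements about matroids follow from Theorem 3. □

### Multilevel Threshold Algorithm

Theorem 4 uses two levels of accuracy. To reach the lower bound $\rho$, we use many levels and write the rank function as a sum of simple tests.

A *test* is a nonconstant increasing Boolean function $g$ of a set $S$ of arms. Let $D(g)$ be the least number of adaptive queries "is $i\in S$?" that always determines $g(S)$. For a real set function $f$, define the seminorm
$$\|f\|=\min\Big\{\sum_j|a_j|\sqrt{D(g_j)}\ :\ f=a_0+\sum_ja_jg_j,\ \text{each }g_j\text{ a test}\Big\}.$$
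Fix an optimal representation of the rank function $r$. Evaluating it at the empty set gives $a_0=0$. The greedy algorithm yields
$$h(\mu)=\int_0^\infty r(\{i:\mu_i>\tau\})\,d\tau=\sum_ja_j\hat g_j(\mu),\tag{2}$$
where $\hat g(\mu)$ is the least $\tau\ge0$ with $g(\{i:\mu_i>\tau\})=0$. This threshold is either zero or a coordinate of $\mu$. Since $g$ is increasing, $\hat g$ is 1-Lipschitz in the maximum norm.

---

**Algorithm 1** Multilevel threshold sampling

1. Set $m=\lceil\log_2(4d)\rceil$, $s_\ell=2^{-\ell}W$ and $K=3000\,m\|r\|/W^2$.
2. For $0\le\ell\le m$, define $\mu_i^{(\ell)}$ as the mean of $\l⌈CL/s_\ell^2\rceil$ pulls of arm $i$, rounded to a multiple of $s_\ell$. Make these pulls only when the value is requested.
3. Request all of $\mu^{(0)}$, and set $H\leftarrow h(\mu^{(0)})$.
4. Independently for each $j$ and $1\le\ell\le m$, with probability $\pi_{j\ell}=\min\{1,K|a_j|s_\ell^2/\sqrt{D(g_j)}\}$, add
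$$a_j\big[\hat g_j(\mu^{(\ell)})-\hat g_j(\mu^{(\ell-1)})\big]/\pi_{j\ell}$$
to $H$. Compute the two thresholds by binary search.
5. Return $[H-W/2,\ H+W/2]$.

---

**Theorem 5.** *Every matroid satisfies $B\le C(\|r\|^2+d)L^4$.*

*Proof.* Regard all the vectors $\mu^{(\ell)}$ as drawn in advance. With probability $0.95$, $\|\mu^{(\ell)}-\mu\|_\infty\le s_\ell$ for every $\ell$. Fix such vectors.

By (2), $EH=h(\mu^{(m)})$, which is within $ds_m\le W/4$ of $h(\mu)$. Each difference of thresholds is at most $3s_\ell$ in absolute value. Terms with $\pi_{j\ell}=1$ have no variance, so
$$\operatorname{Var}H\le\sum_{\ell,j}\frac{9|a_j|\sqrt{D(g_j)}}K=\frac{9W^2}{3000}.$$
By Chebyshev's inequality, $|H-EH|\le W/4$ with probability $0.95$.

A threshold at level $\ell$ is either zero or a multiple of $s_\ell$ within $2W$ of a coordinate of the known vector $\mu^{(0)}$. There are $O(d^2)$ such candidates. Binary search over them evaluates $g_j$ only $O(L)$ times, and so uses $O(D(g_j)L^2/s_\ell^2)$ pulls. The expected cost of Step 4 is
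$$O(mK\|r\|L^2)=O(\|r\|^2L^4/W^2).$$
Step 3 costs $O(dL/W^2)$. Aborting at twenty times the total adds failure probability at most $0.05$. □

### Regular and Partition Matroids

**Theorem 6.** *Every regular matroid and every partition matroid satisfies $\|r\|\le CL^2\sqrt\rho$. Hence*
$$c\rho\le B\le C\rho L^8,\qquad c\gamma/L^3\le F\le C\gamma L .$$

For the family of all subsets, $\rho=d^2$ and $\gamma=d^3$. The exponent $3/2$ in Theorem 2 is therefore sharp.

The proof needs priced queries. Give element $e$ a price $q_e\ge1$, write $q(A)=\sum_{e\in A}q_e$, and let $D(g)$ be the worst-case total price of evaluating $g$. We use three facts about the resulting seminorm.

- **(a)** Suppose a monotone real function can be evaluated at price $k$ and has range in an interval of length $b$. Then its seminorm is at most $b\sqrt k$, by decomposition into level sets.
- **(b)** Replacing each input $e$ by an increasing Boolean function that can be evaluated at price $q_e$ does not increase the seminorm.
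- **(c)** Complementing $S$ preserves the seminorm, because $1-g(S^c)$ is a test whenever $g$ is.

For a loopless matroid $M$ on $E$, with independence polytope $P(M)$, put
$$\Phi(M)=\max_{x\in P(M)}\sum_e\sqrt{q_ex_e}.$$
With unit prices this is $\sqrt\rho$. Taking $x_e=q_e/q(E)$ shows that $\Phi(M)\ge\sqrt{q(E)}$.

**Lemma 2.** *Consider a graph with edge set $E$ and no isolated vertices, and a nonempty set $T$ of vertices. Let $\kappa_T(S)$ count the components of the spanning subgraph $S$ that meet $T$. Then $\|\kappa_T\|\le5\sqrt{2|T|\,q(E)}$.*

*Proof.* Let $\deg v$ be the total price of the edges at $v$. Let $C_v$ be the component of $v$, and let $V_v=\sum_{u\in C_v}\deg u$. A search from $v$, at price at most $k$, either finds $C_v$ or establishes that $V_v>k$. Put $K=2q(E)/|T|$. Counting small and large components separately gives
$$\kappa_T=\sum_{v\in T}\frac{\mathbf 1[V_v\le K]}{|C_v\cap T|}+\sum_v\deg v\int_K^\infty\mathbf 1[K<V_v\le k,\ C_v\cap T\ne\emptyset]\,\frac{dk}{k^2}.$$
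Each term of the first sum is decreasing in $S$, so it has seminorm at most $\sqrt K$. The indicator in the integral equals
$$\mathbf 1[V_v\le k]-\mathbf 1[V_v\le k\text{ and }(V_v\le K\text{ or }C_v\cap T=\emptyset)].$$
Both terms are decreasing and can be evaluated at price $k$. Thus
$$\|\kappa_T\|\le|T|\sqrt K+2q(E)\int_K^\infty2k^{-3/2}dk=5\sqrt{2|T|q(E)}.\qquad\square$$

Call a matroid *basic* if it is graphic, cographic, or obtained from the rank-five matroid $R_{10}$ by deletions and the addition of parallel elements. Basic matroids are closed under these two operations.

**Lemma 3.** *A loopless basic matroid $M$ on $E$ satisfies $\|r\|\le C\log(2q(E))\,\Phi(M)$.*

*Proof. Graphic case.* Let $x$ attain $\Phi=\Phi(M)$, and put $y_e=\sqrt{q_e/x_e}$. Then $\sum_eq_e/y_e=\Phi$. First-order optimality gives $\sum_{e\in I}y_e\le\Phi$ for every independent set $I$. In particular, $1\le y_e\le\Phi\le q(E)$.

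Let $E_j=\{e:2^{j-1}\le y_e<2^j\}$. There are $O(\log(2q(E)))$ nonempty groups, and they satisfy
$$r(E_j)\le2^{1-j}\Phi,\qquad q(E_{\le j})\le2^j\Phi.$$
The set $T_j$ of endpoints of edges in $E_j$ has size at most $2r(E_j)$. Adding these edges merges only components that meet $T_j$, so
$$r(S)=\sum_j\big[\kappa_{T_j}(S\cap E_{<j})-\kappa_{T_j}(S\cap E_{\le j})\big].$$
By Lemma 2 for the graph $E_{\le j}$, together with (b), each bracket has seminorm $O(\Phi)$.

*Cographic case.* Merge each parallel class into one element whose price is the sum of the prices in the class. This does not increase $\Phi$, since the mass on a merged element can be divided in proportion to the prices. By (b), it suffices to treat the resulting simple matroid.

Every set $A$ in a simple cographic matroid satisfies $|A|\le3r(A)$. So the constant vector $1/3$ lies in $P(M)$, and $\sum_e\sqrt{q_e}\le\sqrt3\,\Phi$. Now
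$$r(S)=|S|-r^*(E)+r^*(E\setminus S),$$
where $r^*$ is a graphic rank function. The first term has seminorm at most $\sum_e\sqrt{q_e}$. By (c) and the graphic case, with loops discarded, the last has seminorm at most $C\log(2q(E))\sum_e\sqrt{q_e}$.

*Remaining case.* The rank is at most five, so (a) gives $\|r\|\le5\sqrt{q(E)}\le5\Phi$. □

We use the decomposition theorem of Seymour (1980), in the tree form of Dinitz and Kortsarz (2014). Writing its 1-, 2- and 3-sums in a common binary representation gives the following statement.

> For every regular matroid $M$ there is a tree whose nodes $v$ carry multisets $X_v$ of binary vectors, each representing a basic matroid. The elements of $M$ are represented by some of these vectors. For each tree edge $uv$, the spans of the vectors on its two sides intersect in a space $H_{uv}$ of dimension at most two. Every nonzero vector of $H_{uv}$ occurs in both $X_u$ and $X_v$.

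*Proof of Theorem 6. Regular matroids.* Use unit prices on $M$. Root the tree, and let $H_v$ be the space on the edge above $v$, with $H_v=0$ at the root. Assign each element of $M$ to a node containing its vector. While the vector lies in $H_v$, move the element from $v$ to its parent. Afterwards, no element assigned to $v$ or to a descendant of $v$ lies in $H_v$.

We first show that if $E_1,\dots,E_k$ are the elements assigned to disjoint connected subtrees, then
$$\sum_i\Phi(M|E_i)\le\sqrt3\,\Phi(M).\tag{3}$$
Let $v_i$ be the top node of subtree $i$. Call a subset of $E_i$ *free* if it is independent modulo $H_{v_i}$.

A union of free sets, one from each $E_i$, is independent. Indeed, given a dependency, choose an involved subtree with the deepest top node $v_i$. All other involved subtrees lie on the other side of the edge above $v_i$. The part of the dependency in $E_i$ therefore sums to a vector of $H_{v_i}$, which is a contradiction.

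Singletons are free, and any independent subset of $E_i$ becomes free after the removal of at most two elements. It is thus a union of three free sets. Hence $\frac13\sum_ix^{(i)}\in P(M)$ whenever $x^{(i)}\in P(M|E_i)$ for all $i$. This proves (3).

Now consider a connected subtree with element set $E'$. Choose a weighted centroid $v$, so that each component left by deleting $v$ holds at most $|E'|/2$ elements. Let $E_0$ be the elements at $v$, and let $E_1,\dots,E_k$ be the nonempty element sets of the components. Let $J_i$ be the space on the edge joining component $i$ to $v$, and put $K_i(S)=\operatorname{span}(S\cap E_i)\cap J_i$. Then
$$r(S\cap E')=\sum_{i\ge1}\big[r(S\cap E_i)-\dim K_i(S)\big]+\dim\Big(\operatorname{span}(S\cap E_0)+\sum_{i\ge1}K_i(S)\Big).\tag{4}$$
To see this, map $\operatorname{span}(S\cap E')$ to the quotient by $\operatorname{span}X_v$. A sum of vectors from the different components lies in $\operatorname{span}X_v$ only if each lies in its own $J_i$. So the two terms of (4) are the dimensions of the image and the kernel.

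By (a), $\|\dim K_i\|\le2\sqrt{|E_i|}$. The last term of (4) is the rank function of a basic matroid, whose elements are $E_0$ and a copy of each nonzero vector of each $J_i$. The copy of $y\in J_i$ is present exactly when $y\in\operatorname{span}(S\cap E_i)$. This condition is increasing and can be evaluated with $|E_i|$ queries, so we give the copy price $|E_i|$. The total price is at most $3d$.

By (b) and Lemma 3, the last term of (4) has seminorm at most $CL\big(\Phi(M|E_0)+3\sum_{i\ge1}\sqrt{|E_i|}\big)$. Since $\sqrt{|E_i|}\le\Phi(M|E_i)$, we obtain
$$\|r(\cdot\cap E')\|\le\sum_{i\ge1}\|r(\cdot\cap E_i)\|+CL\sum_{i\ge0}\Phi(M|E_i).$$
Apply this recursively, starting from the whole tree. There are $O(L)$ levels. At each level the centroids and components are disjoint connected subtrees, so by (3) the level contributes $O(L\Phi(M))$. Thus $\|r\|\le CL^2\sqrt\rho$.

*Partition matroids.* The quantity $\sqrt\rho$ is additive over the groups. It therefore suffices to treat $r(S)=\min(|S|,m)$ with $1\le m\le d$, for which $\rho=dm$.

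Let $J_0$ be the set of all arms. Form $J_{\ell+1}$ by keeping each element of $J_\ell$ independently with probability $1/2$. Put $G_\ell(S)=E\min(2^\ell|S\cap J_\ell|,m)$, so that $G_0=r$. If $a=m2^{-\ell}>1$, then $G_\ell-G_{\ell+1}=2^\ell E\,\Delta(|S\cap J_\ell|)$, where
$$\Delta(t)=\min(t,a)-E\min\big(2\operatorname{Bin}(t,\tfrac12),a\big).$$
Jensen's inequality gives $\Delta\ge0$. The subtracted term has increments in $[0,1]$, so $\Delta$ is unimodal, with its peak at $\lfloor a\rfloor$ or $\lceil a\rceil$. Also $\Delta(t)\le E|2\operatorname{Bin}(t,\frac12)-t|\le\sqrt t$. Thus $\Delta$ is a difference of two increasing functions with ranges in $[0,\sqrt{2a}]$. By (a),
$$\|G_\ell-G_{\ell+1}\|\le2^{\ell+1}\sqrt{2a}\;E\sqrt{|J_\ell|}\le\sqrt{8dm}.$$
At the first $\ell$ with $2^\ell\ge m$, we have $G_\ell(S)=m\Pr[S\cap J_\ell\ne\emptyset]$, whose seminorm is at most $\sqrt{dm}$. Summing gives $\|r\|\le CL\sqrt{dm}$.

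In both cases, Theorems 1, 3 and 5 give the bounds on $B$ and $F$. □

### Families Without a Saving

Theorem 6 does not extend from regular to binary matroids.

**Theorem 7.** *(i) For every sufficiently large $n=2^k$, there is a binary matroid with $kn^2$ arms and rank $kn$ for which $B\ge cF/L^5$. Both costs equal $n^4$ up to logarithmic factors.*

*(ii) For the matchings of $K_n$, both $B$ and $F$ lie between $n^{4-o(1)}$ and $Cn^4\log n$.*

*Proof of (i).* Let $\mathbb F$ be the field with $n$ elements. To each point $(x,y)\in\mathbb F^2$, assign the vector
$$(1,x,\dots,x^{n/2-1},\ y,yx,\dots,yx^{n/2-1})\in\mathbb F^n.$$
The graph of a function $f:\mathbb F\to\mathbb F$ has rank $n$ minus the dimension of the space of pairs $(A,Q)$ of polynomials of degree below $n/2$ satisfying
$$A(x)+f(x)Q(x)=0\quad\text{for all }x\in\mathbb F.\tag{5}$$

If $f$ is a polynomial of degree below $n/4$, every $Q$ of degree at most $n/4$ gives a solution. The rank is then at most $3n/4$.

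Suppose instead that $f$ is a uniformly random function. A nonzero solution of (5) has $Q\ne0$, and $A$ vanishes at all roots of $Q$. For a given set of $j$ roots, there are at most $n^{n-2j}$ such pairs. Each satisfies (5) with probability $n^{-(n-j)}$. The expected number of nonzero solutions is therefore at most $\sum_j\binom njn^{-j}\le e$. A nonzero solution space has at least $n-1$ nonzero members, so the rank is $n$ with probability at least $1-e/(n-1)$.

We claim that $n^2/10^4$ queries of the form "is $f(x)=y$?" cannot distinguish a random function from a random polynomial of degree below $n/4$. Fix the algorithm's randomness, and put $\lambda=n/10^4$. Reveal $f(x)$ for free once $n/2$ values have been excluded for it.

For a random function, each query at an unknown $f(x)$ succeeds with probability at most $2/n$. At most $2\lambda$ values are revealed for free. So the expected number of known values is at most $4\lambda$, and with probability $0.99$ at most $b=n/8$ values become known.

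Consider a transcript with $j\le b$ known values. At each other point $x$ it excludes a fraction $p_x\le1/2$ of the values, where $\sum_xp_x\le\lambda$. Its probability for a random function is
$$n^{-j}\prod_x(1-p_x)\ge n^{-j}e^{-2\lambda}.$$
For a random polynomial, the remaining values are uniform and $b$-wise independent given the known ones. The inclusion–exclusion sums for avoiding the excluded values thus agree in the two cases through order $b$. By the Bonferroni inequalities, the two transcript probabilities differ by at most $n^{-j}\lambda^b/b!\le n^{-j}e^{-n/2}$. Their ratio is uniformly $1+o(1)$. The total variation distance is therefore at most $0.01+o(1)$, which proves the claim.

To obtain a binary matroid, fix an $\mathbb F_2$-basis $\beta_1,\dots,\beta_k$ of $\mathbb F$. Replace each vector $v$ by the block $\beta_1v,\dots,\beta_kv\in\mathbb F_2^{kn}$. This multiplies the rank of every set of points by $k$.

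If the graph of $f$ has full rank, so does the graph of $f+y$ for each constant $y$, by (5). These $n$ bases partition the arms. By concavity, $x^*$ is then the constant vector $1/n$, and $\gamma=k^3n^4$.

In the noiseless problem, take $\theta=0$ and let $u$ indicate the blocks on the graph of $f$. Then $h(u)$ is their rank, and reading one coordinate is one query about $f$. An estimate with error below $kn/8$ would distinguish the two cases. Hence $\epsilon\ge10^{-4}/k$. Theorems 2, 3 and 4 finish the proof. □

*Proof of (ii).* By symmetry and strict concavity, $x^*$ is constant, so $\gamma=\Theta(n^4)$. We use the following theorem of Azarmehr et al. (2025). For every $\delta>0$ there is an $\eta>0$ such that estimating the maximum matching size of an $n$-vertex graph within $\eta n$ requires $\Omega(n^{2-\delta})$ adjacency-matrix queries.

Taking $\theta=0$ and letting $u$ indicate the edges, we get $\epsilon\ge n^{-o(1)}$. Theorem 4 gives $B\ge n^{4-o(1)}$.

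If edges are sampled at rate $1/(200n)$, a sampled edge is isolated with probability at least $0.99$. Lemma 1 therefore gives $F\ge cn^4$. The upper bounds follow from Theorem 2. □

### Variant: Adaptivity in Finding

Cheap bounding can also speed up identification. Let $F_0$ be defined like $F$, but with the number of pulls of each arm fixed in advance.

**Theorem 8.** *Every family satisfies $F_0\le CF^{4/3}L$. For every $k\ge2$, some family with $k^2$ arms has $F\le Ck^3L^5$ and $F_0\ge ck^4$.*

*Proof.* Let $v$ be the VC dimension of $\mathcal Z$. Setting the means to zero outside a shattered set embeds the problem for all subsets of $v$ arms. So $F\ge cv^3$, by Lemma 1. Sauer's lemma gives $\log|\mathcal Z|\le vL$. By Theorems 1 and 2,
$$F_0\le C\rho vL\le CF^{4/3}L.$$

For the example, take $k$ disjoint groups of $k$ arms, and let a super-arm be any subset of one group. An adaptive algorithm estimates the optimum of each group within $W/4$, with failure probability $1/(10k)$ per group. The rank function of a group is $|S|$, whose seminorm is at most $k$. By Theorem 5 these estimates take $O(k^3L^5/W^2)$ pulls in total. The algorithm then solves the apparently best group within $W/2$, using $O(k^3/W^2)$ pulls by Theorem 2.

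A fixed allocation of $N$ pulls gives some group at most $N/k$ pulls. Set all means outside that group to zero. Lemma 1 then requires $N/k\ge ck^3/W^2$. □

## Conclusion

The distinction that Jecmen et al. drew between bounding a deviation's gain and identifying the deviation survives at equal tolerance, once strategies have combinatorial structure. Bounding can lower the normalized cost to its 2/3 power, up to logarithms, and no further. For matroids, a polynomial saving is equivalent to polynomially sublinear approximability. Regular and partition matroids meet the universal lower bound up to logarithms, while binary matroids need not save any polynomial factor.

Theorem 4 determines the saving only up to a power, and our logarithmic factors are not optimized. It remains open whether Theorem 6 extends to every proper minor-closed class of binary matroids.
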